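# Almost Sure and High-Probability Uniqueness of the Regularized Cauchy Estimator of Mean and Covariance Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sun, Babu and Palomar estimate the mean and covariance matrix of $N$ heavy-tailed samples in $\mathbb R^K$ by minimizing a Cauchy loss with two shrinkage penalties, of weight $\alpha$ on the covariance and $\gamma$ on the mean. Their uniqueness theorem requires $\gamma\ge\alpha$. This paper treats the remaining range. First, for any fixed weights and targets, the global minimizer is unique for almost every sample that satisfies their existence condition. Second, let the samples be elliptical, with $K$ large and $N=O(K)$. Let the mean target be fixed, and let the covariance target have bounded condition number relative to the true scatter matrix. Then, with probability at least $1-e^{-K/5}$, the loss has exactly one stationary point for all $\alpha>\gamma$ with $(1+\varepsilon)K\le N+2\gamma\le KN_{\rm eff}/C$. Here $C$ is a constant and $N_{\rm eff}$ is an effective sample size, of order at least $N/\log N$ for Student's $t$ samples. The lower limit is sharp up to the factor $1+\varepsilon$. In this range, majorization-minimization reaches the global minimizer from every initial point. An example shows that neither result holds for all samples.**

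***Index Terms*—Elliptical distributions, majorization-minimization, nonconvex optimization, robust estimation, shrinkage.**

## I. Introduction

In array processing and finance, a mean and a covariance matrix must often be estimated from heavy-tailed samples whose number is comparable to the dimension, or smaller. M-estimators handle the tails, and shrinkage compensates for the lack of samples. Such estimators are defined by an optimization problem and computed iteratively. It is therefore important to know whether the minimizer is unique and whether an iteration can stop anywhere else.

Without shrinkage, these questions were answered by Tyler [2] for a known center, and by Kent and Tyler [3] for the joint Student's $t$ estimator with at least one degree of freedom; see also [4]. With shrinkage and a known center, they were studied in [5]–[7]. General treatments based on geodesic convexity are due to Dümbgen and Tyler [8] and, recently, Yi and Tyler [9]. Both assume centered samples, and [8, Remark 2.1] notes that regularizing the joint problem is less clear.

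The closest work to this paper is that of Sun, Babu and Palomar [1], who shrink the mean and the covariance matrix together. They give an existence condition for all weights $(\alpha,\gamma)$ and prove uniqueness for $\gamma\ge\alpha$. For $\alpha>\gamma$, they show only that their majorization-minimization (MM) algorithms approach the set of stationary points. This case arises whenever the covariance target is trusted more than the mean target, and in particular when the mean is not shrunk at all. We are not aware of a published uniqueness result for it.

We prove two such results. Theorem 2 removes the hypothesis $\gamma\ge\alpha$ for the global minimizer, for all $N$ and $K$, outside a null set of samples. Theorem 3, the main result, excludes all other stationary points with high probability, for high-dimensional elliptical samples under the conditions given in the abstract. It allows $N<K$, places no upper bound on $\alpha$, and does not require the samples to have a finite mean.

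Several ideas are borrowed. The augmentation to dimension $K+1$ is from [3]. Proving almost sure uniqueness by differentiating with respect to the data is the strategy of Cox [10]. Deducing uniqueness from the Hessian at stationary points follows Mäkeläinen, Schmidt and Styan [11]. For a known center, arguments based on the extreme sample weights appear in [12], [13], and quantitative conditions on the spread of the samples appear in [14], [15]. The new ingredients are a curvature criterion for the nonconvex joint loss (Lemma 6) and bounds that verify it at every stationary point (Lemma 8).

Section II reviews the estimator and Section III states the results. Section IV applies them to the algorithms, Section V gives the counterexample, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm, and $\|v\|_R^2=v^TR^{-1}v$. The symbols $\preceq$ and $\succ$ refer to the positive semidefinite order. For positive definite $T$ and $R_0$, $\operatorname{cond}(T^{-1}R_0)$ is the ratio of the largest to the smallest eigenvalue of $T^{-1}R_0$.

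## II. The Regularized Cauchy Estimator

### A. Loss Function and Stationary Points

Let $x_1,\dots,x_N\in\mathbb R^K$ be the samples, let $t\in\mathbb R^K$ and $T\succ0$ be the targets, and let $\alpha,\gamma\ge0$. We treat $t$ as an additional weighted point and write

$$x_0=t,\qquad c_0=2\gamma,\qquad c_1=\dots=c_N=c=K+1,$$
$$a=2\alpha,\qquad p=N+2\gamma,\qquad q=N+2\alpha .$$

The estimator minimizes, over $\mu\in\mathbb R^K$ and $R\succ0$,

$$L(\mu,R)=\sum_{i=0}^Nc_i\log\left(1+\|x_i-\mu\|_R^2\right)+aK\log\operatorname{Tr}(R^{-1}T)+q\log\det R. \tag{1}$$

This is twice the loss in [1]. Rescaling $T$ changes $L$ only by a constant, and so does an affine change of coordinates applied to the samples, targets and parameters.

Define

$$w_i=\frac1{1+\|x_i-\mu\|_R^2},\qquad \sigma=\frac K{\operatorname{Tr}(R^{-1}T)},\qquad M=\sum_{i=0}^Nc_iw_i(x_i-\mu)(x_i-\mu)^T .$$

The stationary points of $L$ are the solutions of

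$$\sum_{i=0}^Nc_iw_i(x_i-\mu)=0,\qquad qR=M+a\sigma T. \tag{2}$$

Multiplying the second equation by $R^{-1}$ and taking the trace gives

$$\sum_{i=0}^Nc_iw_i=p. \tag{3}$$

### B. Known Results

In this notation, the existence condition of [1] is

**(E)** $\ \sum_{i\ge0:\,x_i\in\mathcal H}c_i<p+qd\ $ for every affine subspace $\mathcal H$ of dimension $0\le d<K$.

**Theorem 1** ([1, Theorems 2 and 4, Lemma 5])**:** Under (E), the sublevel sets of $L$ are compact, so a minimizer exists. If also $\gamma\ge\alpha$, the minimizer is unique.

Call a set of points *in general position* if every affine subspace of dimension $d<K$ contains at most $d+1$ of them. By counting, (E) holds in each of the following cases:

- **(E1)** $x_0,\dots,x_N$ are in general position and $q\ge p>K+1$.
- **(E2)** $x_1,\dots,x_N$ are in general position and $N>K+1$, with $t$ arbitrary.

On the other hand, $L(x_1,sT)\le(p-K-1)\log(1/s)+O(1)$ as $s\to0$. Therefore

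$$N+2\gamma<K+1\quad\Longrightarrow\quad\inf L=-\infty\ \text{ for every sample.} \tag{4}$$

## III. Uniqueness Without the Condition $\gamma\ge\alpha$

### A. The Global Minimizer

**Theorem 2:** Fix any $N,K\ge1$, $\alpha,\gamma\ge0$, $t$ and $T\succ0$. For Lebesgue-almost every sample satisfying (E), the loss $L$ has exactly one global minimizer.

*Proof:* See Appendix A. ∎

Suppose that the samples have a joint density and $\alpha>\gamma$. By (E1), the estimator exists and is unique with probability one if $N+2\gamma>K+1$. By (4), it does not exist if $N+2\gamma<K+1$.

### B. Stationary Points for Elliptical Samples

Theorem 2 does not exclude local minima. To do so, we use the model of [1], in which the samples are drawn independently from an elliptical density with center $\mu_0$ and scatter matrix $R_0$. Thus

$$x_i=\mu_0+r_iR_0^{1/2}u_i,\qquad 1\le i\le N, \tag{5}$$

where the $u_i$ are independent, uniform on the unit sphere, and independent of the radii $r_i>0$. With $r_{\min}=\min_ir_i$, define

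$$N_{\rm eff}=\sum_{i=1}^N\frac{r_{\min}^2}{r_i^2}.$$

**Theorem 3:** For each $\varepsilon\in(0,1/2]$ there is a constant $C=C(\varepsilon)$ with the following property. Let $K\ge C$ and $N\le K/\varepsilon$, let the samples follow (5), and let $t$ be nonrandom. With probability at least $1-e^{-K/5}$, both statements below hold.

(i) For all $T$ with $\operatorname{cond}(T^{-1}R_0)\le1/\varepsilon$ and all $\alpha>\gamma\ge0$ with

$$(1+\varepsilon)K\ \le\ N+2\gamma\ \le\ KN_{\rm eff}/C, \tag{6}$$

the loss $L$ has exactly one stationary point. This point is the global minimizer, and the Hessian of $L$ there is positive definite.

(ii) If in addition $N\ge(1+\varepsilon)K$ and $N+2\gamma\le K/\varepsilon$, the conclusion of (i) holds with $t$ replaced by any vector in $\mathbb R^K$.

The event does not depend on $(\alpha,\gamma,T)$, so these may be chosen from the data within the stated ranges. In (ii) the same is true of $t$, which may be the sample mean or median. By (4), the factor $1+\varepsilon$ in (6) cannot be replaced by $1$. The upper limit in (6) is mild for the usual heavy-tailed models, as the next result shows.

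**Corollary 4:** Let $x_i=\mu_0+\sqrt{\tau_i}R_0^{1/2}z_i$, where $z_i\sim\mathcal N(0,I)$, the $\tau_i>0$ have a fixed common law with $\mathbb E[1/\tau_i]<\infty$, and all these variables are independent. Let $N,K\to\infty$ with $N\le K/\varepsilon$. Then (i) and (ii) hold with probability tending to one when (6) is replaced by

$$(1+\varepsilon)K\le N+2\gamma\le K/\varepsilon .$$

*Proof:* Here $r_i=\sqrt{\tau_i}|z_i|$. With probability tending to one, all $|z_i|$ lie in $[\sqrt K/2,2\sqrt K]$, and then $N_{\rm eff}\ge\frac1{16}\sum_i\tau_i^{-1}/\max_i\tau_i^{-1}$. By integrability, the sum grows linearly in $N$ and the maximum is $o(N)$. Hence $N_{\rm eff}\to\infty$ in probability. ∎

The corollary covers Student's $t$-distribution with any fixed $\nu>0$ degrees of freedom. In that case $1/\tau_i\sim\chi_\nu^2/\nu$ has an exponential tail, so $N_{\rm eff}$ is of order at least $N/\log N$ in probability. Condition (6) then allows $\gamma$ up to order $NK/\log N$.

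### C. Proof of Theorem 3

We first separate the samples from the target $t$. At a stationary point, let

$$p_1=\sum_{i=1}^Ncw_i,\qquad m=\frac1{p_1}\sum_{i=1}^Ncw_ix_i,\qquad \delta_i=x_i-m,\qquad W=\sum_{i=1}^Ncw_i\delta_i\delta_i^T .$$

**Lemma 5:** At every stationary point,

$$1+\|m-\mu\|_R^2\le p/p_1,\qquad M\preceq W+(p-N)R .$$

*Proof:* Put $y=t-\mu$. By (3), $c_0w_0=p-p_1$. Hence $c_0w_0\|y\|_R^2=c_0(1-w_0)=p_1-N$, and $N\le p_1\le p$. By (2), $m-\mu=-c_0w_0y/p_1$. It follows that

$$\|m-\mu\|_R^2=\frac{(p-p_1)(p_1-N)}{p_1^2}\le\frac p{p_1}-1,$$

and

$$M=W+\frac p{p_1}c_0w_0yy^T\preceq W+\frac p{p_1}(p_1-N)R\preceq W+(p-N)R. \qquad ∎$$

The next lemma gives positive curvature when no sample is close to the weighted mean $m$.

**Lemma 6:** For each $\kappa\ge1$ there is $\Lambda=\Lambda(\kappa)$ with the following property. If $\alpha>\gamma$ and a stationary point satisfies

$$W\preceq\kappa p\sigma T,\qquad \sigma T\preceq\kappa R, \tag{7}$$
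$$\|\delta_i\|_R^2\ge\Lambda p/p_1\qquad(1\le i\le N), \tag{8}$$

then the Hessian of $L$ at that point is positive definite.

*Proof:* See Appendix B. ∎

We verify (7) and (8) from a quantitative form of general position. Set

$$k=\lfloor(1-\varepsilon/4)K\rfloor,\qquad n=\lceil(1+\varepsilon/4)K\rceil .$$

Let $\mathcal V\subseteq\mathbb R^K$ be a subspace of dimension at least $K-1$, with orthogonal projection $\Pi$. Given radii $r_i>0$ and $\eta\in(0,1]$, call vectors $s_1,\dots,s_N$ *$\eta$-spread on $\mathcal V$* if, for all $\phi\in\mathbb R^K$, all real $v_j,\zeta$, and all $J\subseteq\{1,\dots,N\}$:

- **(S1)** $\sum_{j=1}^N(\phi^Ts_j)^2\le\eta^{-2}|\phi|^2$.
- **(S2)** $|\Pi\sum_{j\in J}v_js_j|^2\ge\eta^2\sum_{j\in J}v_j^2$ whenever $|J|\le k$.
- **(S3)** $\sum_{j\in J}(\phi^Ts_j-\zeta/r_j)^2\ge\eta^2|\phi|^2$ whenever $|J|=n$.

Condition (S3) is vacuous if $N<n$.

**Lemma 7:** There is $\eta=\eta(\varepsilon)>0$ such that the following holds for $K$ large in terms of $\varepsilon$ and $N\le K/\varepsilon$. For any fixed radii and any fixed $\mathcal V$, independent uniform unit vectors $u_1,\dots,u_N$ are $\eta$-spread on $\mathcal V$ with probability at least $1-e^{-K/5}$.

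*Proof:* See Appendix C. ∎

**Lemma 8:** Let $K$ be large in terms of $\varepsilon$, let $T=I$ and $\alpha>\gamma$, and let $x_i=r_is_i$, where the $s_i$ are $\eta$-spread on $\mathcal V$. Assume either

(a) $t\perp\mathcal V$ and $p\ge(1+\varepsilon)K$, or

(b) $N\ge(1+\varepsilon)K$ and $p\le K/\varepsilon$.

Then every stationary point satisfies (7) with a constant $\kappa=\kappa(\varepsilon,\eta)$. Moreover, for each $\Lambda$ there is $C=C(\varepsilon,\eta,\Lambda)$ such that every stationary point satisfies (8) if $KN_{\rm eff}\ge Cp$.

*Proof:* See Appendix D. ∎

*Proof of Theorem 3:* Condition on the radii, and apply Lemma 7 with the orthogonal complement of $t_0=R_0^{-1/2}(t-\mu_0)$. We work on the resulting event, and assume also that $t,x_1,\dots,x_N$ are in general position, which holds almost surely.

Given $T$, rescale it so that the singular values of $D=T^{-1/2}R_0^{1/2}$ lie in $[\sqrt\varepsilon,1]$. In the coordinates $x\mapsto T^{-1/2}(x-\mu_0)$, the targets are $(Dt_0,I)$ and the samples are $r_is_i$ with $s_i=Du_i$. For all $\phi$ and $v$,

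$$\sqrt\varepsilon|\phi|\le|D^T\phi|\le|\phi|,\qquad \operatorname{dist}(Dv,\mathbb RDt_0)\ge\sqrt\varepsilon\operatorname{dist}(v,\mathbb Rt_0).$$

The $s_i$ are therefore $(\eta\sqrt\varepsilon)$-spread on $\mathcal V=(Dt_0)^\perp$.

Apply Lemma 8, using case (a) for statement (i) and case (b) for statement (ii). Choose $\kappa$ from Lemma 8, then $\Lambda$ from Lemma 6, and then $C$. All three depend only on $\varepsilon$. We conclude that the Hessian is positive definite at every stationary point.

Condition (E) holds by (E1) or (E2), so the sublevel sets of $L$ are compact. We finish with the principle of [11]. The stationary points are isolated, so every trajectory of the negative gradient flow converges to one of them. Each is a nondegenerate local minimum and has an open basin of attraction. These disjoint open basins cover the connected parameter space, so there is exactly one. ∎

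## IV. Algorithms

Algorithm 1 of [1] is the MM iteration

$$\mu^+=\frac{\sum_{i=0}^Nc_iw_ix_i}{\sum_{i=0}^Nc_iw_i},\qquad R^+=\frac1q\left(\sum_{i=0}^Nc_iw_i(x_i-\mu^+)(x_i-\mu^+)^T+a\sigma T\right),$$

where $w_i$ and $\sigma$ are evaluated at the current point. Algorithm 2 of [1] updates $R$ and $\mu$ in turn. Under (E), both converge to the set of stationary points [1, Propositions 7 and 8].

**Proposition 9:** On the event of Theorem 3, and for the weights and targets it covers, both algorithms converge to the global minimizer from every initial point with $R\succ0$. Algorithm 1 converges at an asymptotically linear rate.

*Proof:* The first claim holds because there is only one stationary point. The second follows from the standard local analysis of MM [16]. Let $G$ be the Hessian at the minimizer of the smooth surrogate that majorizes $L$ there. Then $G\succeq\nabla^2L\succ0$. The Jacobian of the iteration at the minimizer is $I-G^{-1}\nabla^2L$, whose eigenvalues lie in $[0,1)$. ∎

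## V. A Sample With Two Minimizers

The exceptional sets in Theorems 2 and 3 cannot be removed.

**Proposition 10:** Let $K\ge2$, let $N\ge4$ be even, and take $t=0$ and $T=I$. Suppose that

$$2\alpha\ge N(K-1),\qquad K+1<N+2\gamma<N(K+1)/2 .$$

Then some sample satisfying (E) has at least two global minimizers. Moreover, $L$ has at least two local minimizers on a set of samples of positive Lebesgue measure.

*Proof:* Fix a unit vector $e$ and $0<\theta<1$. Choose $x_1,\dots,x_{N/2}$ generically within distance $\theta$ of $2e$, and let the other samples be their negatives. An affine subspace of dimension $d<K$ contains at most $2d$ samples if it passes through $0$, and at most $d+1$ otherwise. Since $q\ge NK\ge2c$ and $p>c$, condition (E) holds.

Suppose that $e^T\mu=0$, so that $|x_i-\mu|\ge1$ for $i\ge1$. Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $R$. We have

$$K\log\operatorname{Tr}(R^{-1})+\log\det R\ge\log(\lambda_1/\lambda_K),$$
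$$\log\det R\ge K\log\lambda_1-(K-1)\log(\lambda_1/\lambda_K).$$

Because $a\ge N(K-1)$, these give

$$L(\mu,R)\ge Nc\log(1+1/\lambda_1)+NK\log\lambda_1>0 .$$

In contrast,

$$L(\pm2e,\theta^2I)\le(p-Nc/2)\log(1/\theta^2)+O(1),$$

which is negative for small $\theta$. Every global minimizer then has $e^T\mu\ne0$. Since $L(-\mu,R)=L(\mu,R)$, there are at least two.

Both sign conditions persist under small perturbations of the samples, and almost every perturbed sample satisfies (E1). For such a sample, $L$ attains a local minimum on each side of the hyperplane $e^T\mu=0$. ∎

These samples have norms between $1$ and $3$. For a standard Gaussian population they occur with positive probability and have $N_{\rm eff}\ge N/9$. Thus the probability in Theorem 3 cannot be raised to one.

## VI. Conclusion

Under the existence condition of [1], the regularized Cauchy estimator is unique for almost every sample, whatever the fixed weights and targets. For high-dimensional elliptical samples satisfying the hypotheses of Theorem 3, it is also, with high probability, the only stationary point, and the MM algorithms compute it from any initial point.

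The constant $C(\varepsilon)$ has not been optimized. Theorem 3 does not address values of $\gamma$ above the range (6), badly conditioned covariance targets, or data-dependent mean targets outside the setting of its part (ii).

## Appendix

### A. Proof of Theorem 2

The case $\alpha=0$ is covered by Theorem 1, so let $a>0$. Write $X=(x_1,\dots,x_N)$.

*Step 1: minimizers share their gradient in the data.* Exhaust the parameter space by an increasing sequence of compact sets $\mathcal K_l$, and put $F_l(X)=\min_{\mathcal K_l}L(\,\cdot\,;X)$. Each $F_l$ is locally Lipschitz. By Rademacher's theorem, all the $F_l$ are differentiable outside one null set.

Let $X$ lie outside this set and satisfy (E). Let $(\mu,R)$ and $(\mu',R')$ be global minimizers, and choose $\mathcal K_l$ containing both. The function $L(\mu,R;\cdot)-F_l$ is nonnegative and vanishes at $X$, and the same holds for $(\mu',R')$. So the gradients of $L$ with respect to $X$ agree at the two minimizers. With $\xi_i=w_iR^{-1}(x_i-\mu)$, and primes denoting the second minimizer, this says that $\xi_i=\xi_i'$ for $i\ge1$. By (2), $\sum_{i\ge0}c_i\xi_i=\sum_{i\ge0}c_i\xi_i'=0$. Hence $\xi_i=\xi_i'$ whenever $c_i>0$.

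*Step 2: this gradient determines the minimizer.* By (2),

$$a\sigma R^{-1}T=qI-\sum_{i=0}^Nc_i\xi_ix_i^T .$$

The right side is the same for both minimizers, so $R'=sR$ for some $s>0$. In coordinates with $(\mu,R)=(0,I)$, we obtain

$$\frac{x_i}{1+|x_i|^2}=\frac{x_i-\mu'}{s+|x_i-\mu'|^2}\qquad\text{whenever }c_i>0. \tag{9}$$

Some such $x_i$ is nonzero, by (3) and $p<\sum_ic_i$. If $\mu'=0$, then (9) gives $s=1$, and the minimizers coincide.

Suppose instead that $\mu'=de$ with $d>0$ and $|e|=1$. Then (9) forces $x_i=\zeta_ie$, where

$$d\zeta_i^2-(s+d^2-1)\zeta_i-d=0 .$$

The roots of this quadratic are $\zeta$ and $-1/\zeta$ for some $\zeta>0$. Let $m_+$ and $m_-$ be the sums of the $c_i$ at the two corresponding points. The first equation in (2) gives $m_+=m_-$. Then (3) gives

$$p=\frac{m_++\zeta^2m_-}{1+\zeta^2}=m_+ .$$

A single point thus carries weight $p$, which contradicts (E). ∎

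### B. Proof of Lemma 6

Choose coordinates in which the stationary point is $(0,I)$, and put $B=\sigma T$. Then

$$\operatorname{Tr}B=K,\qquad aB=qI-M,\qquad W\preceq\kappa pB\preceq\kappa^2pI. \tag{10}$$

*Step 1: the Hessian.* Let $\bar x_i=[x_i;1]$. For a positive definite matrix $P$ of order $K+1$, with leading $K\times K$ block $P_{11}$, define

$$\Phi(P)=\sum_{i=0}^Nc_i\log(\bar x_i^TP\bar x_i)+aK\log\operatorname{Tr}(P_{11}T)-q\log\det P+(p-q)\log(P^{-1})_{K+1,K+1}.$$

This function is invariant under scaling of $P$. It equals $L(\mu,R)$ when

$$P^{-1}=\begin{bmatrix}R+\mu\mu^T&\mu\\ \mu^T&1\end{bmatrix}.$$

Since adding a multiple of $I$ to $H$ only rescales $e^{sH}$, it suffices to show that $Q=\frac{d^2}{ds^2}\Phi(e^{sH})\big|_{s=0}$ is positive for every nonzero symmetric

$$H=\begin{bmatrix}A&b\\ b^T&h\end{bmatrix}\quad\text{with}\quad\operatorname{Tr}(BA)=0 .$$

Differentiating and using $aB=qI-M$, we find

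$$Q=\sum_{i=0}^Nc_iV_i+a\operatorname{Tr}(BA^2)+Z,$$

where

$$V_i=w_i|H\bar x_i|^2-w_i^2(\bar x_i^TH\bar x_i)^2,\qquad Z=p|b|^2-b^TMb .$$

Each $V_i$ is nonnegative, because $w_i=|\bar x_i|^{-2}$.

*Step 2: removing the target.* From $M\preceq qI$ we get $Z\ge-a|b|^2$. From Lemma 5 we get $Z\ge N|b|^2-b^TWb$. Let $\vartheta=\min(1,a/N)>0$, and average these two bounds with weights $1-\vartheta$ and $\vartheta$. Since $\vartheta N\ge(1-\vartheta)a$, this gives $Z\ge-\vartheta b^TWb$. Also $a/\vartheta=\max(a,N)\ge q/2$. Hence

$$Q/\vartheta\ge\sum_{i=1}^NcV_i+\frac q2\operatorname{Tr}(BA^2)-b^TWb. \tag{11}$$

*Step 3: centering at $m$.* Put

$$b'=Am+b,\qquad h'=b^Tm+h,\qquad \ell=m^Tb'+h',\qquad Y=|b'|^2+h'^2 .$$

Since $\sum_{i\ge1}cw_i\delta_i=0$,

$$\sum_{i=1}^Ncw_i|H\bar x_i|^2=\operatorname{Tr}(A^2W)+b^TWb+p_1Y .$$

Furthermore, $\bar x_i^TH\bar x_i=\delta_i^TA\delta_i+2\delta_i^Tb'+\ell$. The term $b^TWb$ cancels in (11), leaving

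$$Q/\vartheta\ge\operatorname{Tr}(A^2W)+\frac q2\operatorname{Tr}(BA^2)+p_1Y-\sum_{i=1}^Ncw_i^2\left(\delta_i^TA\delta_i+2\delta_i^Tb'+\ell\right)^2. \tag{12}$$

*Step 4: the last sum.* Let $\Lambda>1$ and $\chi=(1-\Lambda^{-1/2})^{-2}$. By Lemma 5 and (8), $|m|^2\le|\delta_i|^2/\Lambda$, so

$$w_i\le\frac\chi{|\delta_i|^2}\le\frac{\chi p_1}{\Lambda p}.$$

Lemma 5 also gives $\ell^2\le(1+|m|^2)Y\le pY/p_1$. Using (10), we obtain

$$\sum_{i=1}^Ncw_i^2(\delta_i^TA\delta_i)^2\le\chi\operatorname{Tr}(A^2W),$$

$$\sum_{i=1}^Ncw_i^2(2\delta_i^Tb'+\ell)^2\le\frac{\chi p_1}{\Lambda p}\left(4b'^TWb'+p_1\ell^2\right)\le\frac{\chi(4\kappa^2+1)}\Lambda\,p_1Y .$$

Choose $\Lambda$ so large that

$$\left(1+\frac1{8\kappa}\right)\chi\le1+\frac1{4\kappa},\qquad\frac{(1+8\kappa)\chi(4\kappa^2+1)}\Lambda\le\frac12 .$$

Apply $(y+z)^2\le(1+\frac1{8\kappa})y^2+(1+8\kappa)z^2$ in (12). By (10) and $p\le q$, we have $\operatorname{Tr}(A^2W)\le\kappa q\operatorname{Tr}(BA^2)$. Therefore

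$$Q/\vartheta\ge\frac q4\operatorname{Tr}(BA^2)+\frac{p_1}2Y .$$

The right side vanishes only if $A=0$, $b'=0$ and $h'=0$, that is, only if $H=0$. ∎

### C. Proof of Lemma 7

We use the net and small-ball method of [17], together with standard Gaussian norm and covering bounds [18]. Below, $C_1$ denotes constants that depend only on $\varepsilon$, and $\theta\in(0,1)$ is small.

Write $u_i=z_i/|z_i|$ with independent $z_i\sim\mathcal N(0,I)$. Outside an event of probability $(2N+1)e^{-K/4}$,

$$\big\|[z_1,\dots,z_N]\big\|_{\rm op}\le3\sqrt{K/\varepsilon},\qquad\sqrt K/2\le|z_i|\le2\sqrt K\quad\text{for all }i. \tag{13}$$

Under (13), $\|[u_1,\dots,u_N]\|_{\rm op}\le\Gamma:=6/\sqrt\varepsilon$. This gives (S1).

*Condition (S2).* Fix a nonempty $J$ with $|J|\le k$ and a unit vector $v\in\mathbb R^J$. The vector $\Pi\sum_jv_jz_j$ is standard Gaussian in dimension $K-1$ or $K$. Its norm is at most $2\theta\sqrt K$ with probability at most $(C_1\theta)^{K-1}$.

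The unit sphere of $\mathbb R^J$ has a net of mesh $\theta\sqrt\varepsilon/3$ with at most $(C_1/\theta)^k$ points. A union bound over $J$ and the net gives failure probability at most

$$2^N(C_1/\theta)^k(C_1\theta)^{K-1}. \tag{14}$$

Outside this event and under (13), $|\Pi\sum_jv_jz_j|\ge\theta\sqrt K|v|$ for all such $J$ and all $v$. Dividing the columns by $|z_j|\le2\sqrt K$ gives (S2) with constant $\theta/2$.

*Condition (S3).* Fix $J$ with $|J|=n$. Let $U_J$ have columns $u_j$, $j\in J$, and let $e_J$ be the unit vector proportional to $(1/r_j)_{j\in J}$. We need a lower bound on $|U_J^T\phi-\zeta e_J|$ for unit $\phi$ and real $\zeta$. Under (13), the minimizing $\zeta$ satisfies $|\zeta|\le\Gamma$.

For fixed $\phi$ and $K\ge3$, the variables $\sqrt K\phi^Tu_j$ are independent and have densities bounded by $1$. Thus, for fixed $(\phi,\zeta)$, the probability that $|U_J^T\phi-\zeta e_J|\le3\theta$ is at most the volume of a ball of radius $3\theta\sqrt K$ in $\mathbb R^n$. This volume is at most $(C_1\theta)^n$.

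Take nets of mesh $\theta/\Gamma$ for $\phi$ and of mesh $\theta$ for $\zeta\in[-\Gamma,\Gamma]$. A union bound gives failure probability at most

$$2^N(C_1/\theta)^{K+1}(C_1\theta)^n. \tag{15}$$

Outside this event and under (13), condition (S3) holds with constant $\theta$.

For large $K$, both $K-1-k$ and $n-K-1$ are at least $\varepsilon K/8$. Since $N\le K/\varepsilon$, we can choose $\theta=\theta(\varepsilon)$ so that (14) and (15) are each at most $e^{-K}$. The total failure probability is then below $e^{-K/5}$ for large $K$. Take $\eta=\min(\theta/2,1/\Gamma)$. ∎

### D. Proof of Lemma 8

Here $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $(\varepsilon,\eta)$. Fix a stationary point and put

$$\omega_i=cw_ir_i^2,\qquad S=\sum_{i=1}^N\omega_is_is_i^T,\qquad\beta=\frac{pa\sigma}q>0 .$$

Note that $\beta\le\min(p,a)\,\sigma$. Relabel the samples so that $\omega_1\ge\dots\ge\omega_N$, and set $\omega_j=0$ for $j>N$.

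Let $p_*=p$ in case (a) and $p_*=N$ in case (b). In both cases $p_*\ge(1+\varepsilon)K$ and $p_*\ge\varepsilon p$. For large $K$, the number $\rho=c/p_*$ therefore satisfies

$$n\rho\le(1-\varepsilon/8)k,\qquad\text{and in particular}\qquad\rho\le1-\varepsilon/8. \tag{16}$$

*Step 1: no sample dominates a direction.* By (2) and (3), $M=S+c_0w_0tt^T-p\mu\mu^T$. Since $p\le q$, we also have $pR=(p/q)M+\beta I\preceq M+\beta I$. Hence

$$p(R+\mu\mu^T)\preceq S+c_0w_0tt^T+\beta I .$$

Writing $x_i=(x_i-\mu)+\mu$ and applying the Cauchy–Schwarz inequality gives

$$w_i(\phi^Tx_i)^2\le\phi^T(R+\mu\mu^T)\phi,\qquad 0\le i\le N. \tag{17}$$

Let $\phi\in\mathcal V$. In case (a) we have $\phi^Tt=0$. In case (b) we use (17) with $i=0$, together with $p-c_0=N$. Either way,

$$p_*\,\phi^T(R+\mu\mu^T)\phi\le\phi^TS\phi+\beta|\phi|^2. \tag{18}$$

Combining (17) and (18),

$$\omega_i(\phi^Ts_i)^2\le\rho\left(\phi^TS\phi+\beta|\phi|^2\right),\qquad\phi\in\mathcal V,\quad1\le i\le N. \tag{19}$$

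*Step 2: $\omega_1\lesssim\omega_k+\beta$.* By (S2), there is $\phi\in\mathcal V$ with $|\phi|\le1/\eta$, $\phi^Ts_1=1$, and $\phi^Ts_j=0$ for $2\le j\le\min(k,N)$. By (19) and (S1),

$$\omega_1\le\rho\left(\omega_1+\eta^{-4}\omega_k+\eta^{-2}\beta\right).$$

The claim follows from (16).

*Step 3: $\omega_k\lesssim\omega_n+\beta$.* We may assume $N\ge k$. Define an operator on $\mathcal V$ and a positive number by

$$S'=\sum_{j\le\min(n,N)}\omega_j(\Pi s_j)(\Pi s_j)^T,\qquad\beta'=\eta^{-2}\omega_n+\beta .$$

By (S1), the right side of (19) is at most $\rho\,\phi^T(S'+\beta'I)\phi$. Taking $\phi=(S'+\beta'I)^{-1}\Pi s_j$ shows that

$$\omega_j(\Pi s_j)^T(S'+\beta'I)^{-1}\Pi s_j\le\rho .$$

Sum this over $j\le\min(n,N)$. By (S2), $S'$ has at least $k$ eigenvalues that are at least $\eta^2\omega_k$. Therefore

$$k\,\frac{\eta^2\omega_k}{\eta^2\omega_k+\beta'}\le\operatorname{Tr}\left(S'(S'+\beta'I)^{-1}\right)\le n\rho\le(1-\varepsilon/8)k .$$

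Thus $\eta^2\omega_k\le8\beta'/\varepsilon$, as claimed.

*Step 4: proof of (7).* Condition (S3), with $J=\{1,\dots,n\}$ and $\zeta=\phi^T\mu$, gives $M\succeq\eta^2\omega_nI$. This is trivially true if $N<n$. By (2),

$$qR\succeq(\eta^2\omega_n+a\sigma)I. \tag{20}$$

Since $T=I$, the number $\sigma$ is the harmonic mean of the eigenvalues of $R$. So (20) implies $q\sigma\ge\eta^2\omega_n+a\sigma$, that is, $\eta^2\omega_n\le N\sigma$. With Steps 2 and 3,

$$\omega_1\lesssim\omega_n+\beta\lesssim p\sigma. \tag{21}$$

As $W\preceq S\preceq\eta^{-2}\omega_1I$, this proves the first inequality in (7).

By (18) and (21),

$$\phi^TR\phi\lesssim\frac{\omega_n+\beta}p|\phi|^2\lesssim\sigma|\phi|^2,\qquad\phi\in\mathcal V. \tag{22}$$

Hence at least $K-1$ eigenvalues of $R$ are $\lesssim(\omega_n+\beta)/p$, and so $\sigma\lesssim(\omega_n+\beta)/p$.

If $a\ge N$, then (20) gives $R\succeq(\sigma/2)I$. If $a<N$, then $q<2p$, and (20) gives

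$$\lambda_{\min}(R)\ge\frac{\eta^2(\omega_n+\beta)}{2p}\gtrsim\sigma .$$

This proves the second inequality in (7).

*Step 5: proof of (8).* Put $z=p_1r_{\min}^2/(p\sigma)$. By (S1) and (21),

$$|m|^2\le\eta^{-2}\sum_{i=1}^N\left(\frac{cw_ir_i}{p_1}\right)^2\le\frac{\eta^{-2}\omega_1}{p_1}\lesssim\frac{p\sigma}{p_1}=\frac{r_{\min}^2}z. \tag{23}$$

Condition (S1) also gives $|s_i|\le1/\eta$. Using Lemma 5, (7) and (23), we obtain for $i\ge1$

$$\frac1{w_i}\le1+2\|m-\mu\|_R^2+2\|\delta_i\|_R^2\lesssim\frac p{p_1}+\frac{r_i^2}\sigma\le\frac p{p_1}(1+z)\frac{r_i^2}{r_{\min}^2}.$$

Substituting into $p_1=\sum_{i\ge1}cw_i$ yields

$$1+z\gtrsim KN_{\rm eff}/p\ge C .$$

Thus $z$ can be made as large as we wish by the choice of $C$. For large $z$, (S2) and (23) give

$$|\Pi\delta_i|\ge\eta r_i-|m|\ge\eta r_{\min}/2 .$$

Finally, take $\phi=\Pi\delta_i$ and use (22):

$$\|\delta_i\|_R^2\ge\frac{(\phi^T\delta_i)^2}{\phi^TR\phi}\gtrsim\frac{|\Pi\delta_i|^2}\sigma\gtrsim\frac{r_{\min}^2}\sigma=z\,\frac p{p_1}.$$

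This proves (8) once $C$ is large enough in terms of $(\varepsilon,\eta,\Lambda)$. ∎
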